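# Agnostic Auditing with a Near-Linear Number of Negative Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In auditing, a learner queries labels adaptively and pays only for negative answers. Sabato, Sarwate and Srebro (2013) learned $d$-dimensional rectangles to within a factor $1+\alpha$ of the optimal error $\eta$ with $\tilde O(d^2\alpha^{-2}\log^2(1/\eta))$ negative labels. They asked whether the quadratic dependence on $d$ is necessary, and they left halfspaces open. We show that $\tilde O(d/\alpha^2)$ negative labels suffice for rectangles under every distribution, independently of $\eta$ when $\eta$ is known. This is optimal up to logarithmic factors. For Gaussian halfspaces, we give an efficient algorithm that attains error $O(\eta)$ with $O(d\log\log(1/\eta))$ negative labels, and we prove a matching lower bound in high dimension.

## 1 Introduction

Active learning measures an algorithm by the number of labels it requests. In many applications, the cost of a request depends on the answer. Consider a bank that computes $d$ risk scores for each transaction and raises an alert when any score exceeds its threshold. To tune the thresholds, the bank must investigate some transactions. Investigating a fraud is useful work, while investigating an honest customer is a loss. The alert rules are the complements of axis-aligned rectangles, and the scarce resource is the number of *negative* labels.

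Sabato, Sarwate and Srebro (2013) introduced this model under the name *auditing*. Without noise, $d$ negative labels suffice to tune $d$ thresholds. With arbitrary noise, their Theorem 4.5 attains error $(1+\alpha)\,\mathrm{opt}$ with probability $1-\delta$ using
$$O\Big(\frac{d^2}{\alpha^2}\log\frac1{\alpha\delta}\,\log^2\frac1{\eta_-}\Big) \tag{1}$$
negative labels, where $\eta_-$ is a known lower bound on the optimal error $\mathrm{opt}$. Their lower bound is $\Omega(d/\alpha^2)$. They pose the necessity of $d^2$ as an open question, and they name halfspaces as a class for which auditing is not understood. To our knowledge, (1) has not been improved. How many negative labels does noise really cost in $d$ dimensions?

We give three results. Firstly, we remove the quadratic dependence for rectangles. If $\mathrm{opt}$ is known up to a constant factor, then
$$O\Big(\frac d{\alpha^2}\log^2(2d)\log\frac{2d}{\alpha\delta}\Big)$$
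negative labels suffice, however small $\mathrm{opt}$ is. If only $\eta_-$ is known, the cost is $\tilde O(d\alpha^{-2}\log(1/\eta_-))$. This improves (1) in both $d$ and $\eta_-$.

Secondly, we consider homogeneous halfspaces with a Gaussian marginal and adversarial label noise of rate $\eta$. Active learning needs $\Omega(d\log(1/\eta))$ labels to reach error $O(\eta)$. We reach this error in polynomial time with $O(d\log\log(1/\eta))$ negative labels.

Thirdly, we prove two lower bounds. For rectangles, not knowing $\mathrm{opt}$ costs $\Omega(d\log(1/(d\eta_-)))$ negative labels. For halfspaces, $\Omega(d\log\log(1/\eta))$ are necessary for streams of length at most $e^d$, and also for pools when the pool size and $1/\eta$ are polynomial in $d$. The iterated logarithm is due to noise, since $O(d)$ negative labels suffice without it.

**Literature Review.** Sabato et al. (2013) and Sabato (2018) analyze greedy rules for outcome-dependent costs in the realizable setting. Those guarantees do not cover noise. Hanneke and Yang (2015) and Price and Zhou (2023) give general agnostic guarantees, but they count every label. Such guarantees cannot yield ours, because rectangles require $\Omega(d/\eta)$ labels in total (Sabato et al., 2013). For halfspaces, the lower bound on total labels follows from Kulkarni et al. (1993). Efficient noise-tolerant active learners are given by Awasthi et al. (2017) and Yan and Zhang (2017).

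Our rectangle algorithm starts with the coordinate scan of Sabato et al. (2013). It then runs halving phases, each of which ends when a fixed ration of a randomly consumed resource is spent. Li and Cheung (2024) use this stopping rule to extend Sequential Halving (Karnin et al., 2013) to arms with random costs. They halve a set of arms, whereas we halve the negative mass of a region. The minimax step in our Lemma 1 adapts the stable lotteries of committee selection (Cheng et al., 2020; Jiang et al., 2020). Sampling layers at geometric rates is familiar from sparsification (Benczúr and Karger, 1996; Brakensiek and Guruswami, 2025). There the measure is given, while here every sample from it must be paid for.

Our halfspace algorithm is closest to the self-directed learner of Diakonikolas et al. (2023), which labels $n$ noiseless random points with $O(d\log\log n)$ mistakes. From that work we take the idea of querying in order of decreasing margin and applying the update of Dunagan and Vempala (2004). Their analysis uses the fact that no update is harmful, which fails under noise.

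**Notation.** We write $[d]=\{1,\dots,d\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We do not optimize them. The notation $\tilde O(a)$ hides powers of $\log a$, for fixed confidence.

## 2 Model

An instance is an unknown distribution $\mathcal D$ of $(X,Y)\in\mathbb R^d\times\{-1,+1\}$. The error of a classifier is $\mathrm{err}(h)=\Pr(h(X)\ne Y)$, and $\mathrm{opt}$ is the infimum of the error over the hypothesis class. The *negative mass* of a set $A$ is $\mu(A)=\Pr(X\in A,\,Y=-1)$.

**Dynamics.** The learner receives independent draws from $\mathcal D$ with their labels hidden, and it queries labels adaptively. A *pool-based* learner may inspect all points before querying. A *stream-based* learner must query or discard each point before it sees the next.

**Objective.** A learner has *budget* $B$ if it never receives more than $B$ negative labels, whatever the answers are. We seek the smallest budget that guarantees a given error, in two settings.

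In the **rectangle setting**, $\mathcal D$ is arbitrary. A *tail* of coordinate $i$ is one of the sets $\emptyset$, $\mathbb R^d$, $\{x:x_i>a\}$ or $\{x:x_i\ge a\}$. The tails of one coordinate are totally ordered by inclusion. A *rule* $h=(h_1,\dots,h_d)$ has one tail per coordinate. It predicts $+1$ exactly on $\bigcup_i h_i$, and we also write $h$ for this union.

This is the class $\mathcal H_\square$ of Sabato et al., together with pointwise limits that do not change $\mathrm{opt}$. Its VC dimension is $d$. The map $x\mapsto(x,-x)$ reduces two-sided rectangles, labeled negative inside, to rules in dimension $2d$.

In the **halfspace setting**, $d\ge3$ and $X\sim N(0,I_d)$. The hypotheses are $x\mapsto\mathrm{sign}\langle w,x\rangle$. The labels are arbitrary, subject to a known bound $\mathrm{opt}\le\eta$.

## 3 The Algorithms

**Rectangles.** For rules $h,K$, let
$$s(h,K)=|\{i:h_i\supsetneq K_i\}|.$$
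Outside $K$, the rule $h$ is a union of only $s(h,K)$ tails. For a finite multiset $S$ of points, let $|h|_S$ be the fraction of $S$ that lies in $h$. The following lemma, proved in Appendix B.1, drives the algorithm.

**Lemma 1.** *For every nonempty finite multiset $S$, there is a rule $K$ with $|K|_S\le1/4$ such that every rule $h$ satisfies $s(h,K)\le16d\,|h|_S$.*

The inputs are $\alpha,\delta\in(0,1]$ and $0<\eta_-\le\eta_+\le1$. For a sufficiently large constant $C$, set
$$\beta=\frac\alpha6,\qquad Q=\Big\lceil\log_2\frac{64d\eta_+}{\eta_-}\Big\rceil,\qquad \Lambda=\Big\lceil C\log\frac{2dQ}{\alpha\delta}\Big\rceil,\qquad R=\Big\lceil\frac{2400\,d\Lambda\log_2(2d)}{\beta^2}\Big\rceil .$$
To *sample for time $T$* means to draw a fresh point at each arrival of a simulated unit-rate Poisson process on $[0,T]$.

> **Algorithm 1: Halving of Negative Mass**
>
> **Stage 0.** For each $i\in[d]$, sample for time $2\Lambda/\eta_+$. Query these points in decreasing order of $x_i$ until $8\Lambda$ negatives appear. If $z$ is the last of them, set $U_i=\{x:x_i>z_i\}$. If fewer appear, set $U_i=\mathbb R^d$. Let $A_0=\bigcup_iU_i$.
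>
> **Stage 1.** For $q=0,\dots,Q-1$, sample and query the points that fall in $A_q$. Stop when $R$ negatives have appeared or time $R/\eta_-$ has elapsed. Let $T_q$ be the elapsed time.
> - If $R$ negatives appeared, the phase is *full*. Apply Lemma 1 to them to obtain $K^{(q)}$. Set $L_q=A_q\setminus K^{(q)}$, $A_{q+1}=A_q\cap K^{(q)}$ and $s_q(h)=s(h,K^{(q)})$.
> - Otherwise set $L_q=A_q$ and $s_q(h)=d$, and go to Stage 2.
>
> Abort if all $Q$ phases are full.
>
> **Stage 2.** For each layer $L_q$, sample for time $T_q$ and query the points in $L_q$. Abort as soon as this stage has received $4QR$ negatives. Let $Z_q(h)$ count the Stage 2 queries in $L_q$ that $h$ misclassifies.
>
> **Output.** The *grid tails* of coordinate $i$ are $U_i$, the tails $K^{(q)}_i$, and the tails $\{x:x_i>z_i\}$ for the negatives $z$ of Stage 2. A *grid rule* uses grid tails with $h_i\subseteq U_i$ for all $i$. Return a grid rule $\hat h$ minimizing
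> $$\Phi(h)=\sum_q\frac{Z_q(h)+3\Lambda s_q(h)/\beta}{T_q}.$$

An aborted run returns an arbitrary rule.

**Halfspaces.** Given a unit vector $u$, write $x_\perp=x-\langle u,x\rangle u$. The *slope* of $x$ is $s=\langle u,x\rangle/\|x_\perp\|$, and its *direction* is $\xi=x_\perp/\|x_\perp\|$. The inputs are $\eta$ and a target error $\varepsilon$.

> **Algorithm 2: Rationed Sweeps**
>
> Query $Cd$ points, and let $u$ be the normalized sum of the vectors $YX$. Set $\ell=\log(1/(2\eta))$.
>
> While $\theta:=\eta e^\ell>\varepsilon$, run the following phase.
> 1. Set $\rho=e^{-\ell/(80d)}$, $r=\sqrt{1-\rho^4}$ and $M=\lceil e^{\ell/5}\rceil$. Split $(0,2\theta r]$ into $M$ equal intervals.
> 2. Perform $8d$ *sweeps*. A sweep visits the intervals from highest to lowest. For each interval, it waits for a point whose slope lies in that interval and queries it. At the first negative label, it sets $u\leftarrow(u-s\xi)/\sqrt{1+s^2}$ and ends.
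> 3. Set $\ell\leftarrow0.99\,\ell$.
>
> Return $u$. Stop early if $Cd/\eta$ points have been drawn.

**Claim 2.** *Algorithm 1 has budget $6QR$. For $2\eta\le\varepsilon\le1/4$, Algorithm 2 has budget*
$$O\Big(d+d\log\frac{\log(1/\eta)}{\log(\varepsilon/\eta)}\Big). \tag{2}$$

*Proof.* The stages of Algorithm 1 receive at most $8d\Lambda$, $QR$ and $4QR$ negatives. A sweep of Algorithm 2 receives at most one negative, and phase $q$ is run only if $0.99^q\log(1/(2\eta))>\log(\varepsilon/\eta)$. ∎

## 4 Performance Guarantees

We begin with the **rectangle setting**.

**Theorem 3.** *Let $\mathcal D$ be any distribution with $\mathrm{opt}\le\eta_+$. With probability at least $1-\delta$, Algorithm 1 returns a rule with*
$$\mathrm{err}(\hat h)\le(1+\alpha)\max\{\mathrm{opt},\eta_-\}.$$
*Its budget is*
$$O\Big(\frac d{\alpha^2}\,\log(2d)\,\log\frac{2d\eta_+}{\eta_-}\,\log\frac{2dQ}{\alpha\delta}\Big).$$

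The proof is in Appendix B.2. When $\eta_+/\eta_-$ is constant, the budget is $\tilde O(d/\alpha^2)$ and does not depend on the error level. It matches the $\Omega(d/\alpha^2)$ bound of Sabato et al. (2013, Lemma 2.1) up to logarithmic factors. The choice $\eta_+=1$ is always valid, and it gives the setting of (1). Hence the quadratic dependence on $d$ is unnecessary, whether or not $\mathrm{opt}$ is known.

To see where the factor $d$ is saved, take $\eta_-=\eta_+=\eta$ and ignore logarithms. After Stage 0, the remaining region can have negative mass $d\eta$. Learning a class of dimension $d$ there requires sampling for time $d/(\alpha^2\eta)$, which yields $d^2/\alpha^2$ negatives. However, Lemma 1 shows that when $\mu(A_q)=m$, a good rule uses only $O(d\eta/m)$ tails on $L_q$. On that layer it suffices to sample for time $d/(\alpha^2m)$. Each layer therefore costs about $d/\alpha^2$ negatives.

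Algorithm 1 draws $O(QR/\eta_-)$ unlabeled points in expectation. Like the algorithm behind (1), it is not computationally efficient. Proper agnostic learning is NP-hard already for disjunctions (Kearns et al., 1994).

We turn to the **halfspace setting**.

**Theorem 4.** *There is an absolute constant $C_0$ such that the following holds whenever $C_0\eta\le\varepsilon\le1/4$. With probability at least $0.9$, Algorithm 2 returns a halfspace of error at most $\varepsilon$. It is stream-based, has budget (2), draws $O(d/\eta)$ points, and uses $O(d^2/\eta)$ arithmetic operations.*

**Corollary 5.** *For $\eta\le1/(4C_0)$ and $\alpha\in(0,1]$, error $\mathrm{opt}+\alpha\eta$ is attainable with probability $0.8$ and budget*
$$O\big(d\log\log(1/\eta)+d\alpha^{-2}\log(2/\alpha)\big).$$

Both results are proved in Appendix B.3. The corollary adds a step of empirical risk minimization, which we do not claim to be efficient.

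For noiseless labels and small $\varepsilon$, we may run Algorithm 2 with $\eta=\varepsilon^2$. It then has budget $O(d)$ and draws $n=O(d/\varepsilon^2)$ points. This budget is optimal for such $n$. Indeed, once the points and the random seed are fixed, a learner has at most $(en/B)^B$ answer sequences. There are $(c/\varepsilon)^{d-1}$ halfspaces whose pairwise disagreements exceed $2\varepsilon$, so $B=\Omega(d)$.

## 5 Lower Bounds on the Budget

Both lower bounds allow the learner to output any classifier.

**Rectangle setting.** Sabato et al. (2013, Theorem 3.5) show that an unknown error level costs $\Omega(\log(1/\eta_-))$ negatives for one threshold. This cost multiplies with the dimension.

**Theorem 6.** *Suppose that a learner with budget $B$ attains error at most $2\,\mathrm{opt}$ with probability $2/3$ whenever $\mathrm{opt}\in[\eta_-,\eta_+]$. Then*
$$B\ge\frac23\,d\,\Big\lfloor\log_8\frac{\min\{\eta_+,1/(2d)\}}{\eta_-}\Big\rfloor-1 .$$

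The proof is in Appendix B.4. For $\eta_+=1$, constant $\alpha$ and $\eta_-\le(4d)^{-2}$, Theorems 3 and 6 show that the optimal budget is $\tilde\Theta(d\log(1/\eta_-))$.

**Halfspace setting.** We draw the target as a sum of independent perturbations at about $\log\log(1/\eta)$ scales, and we add a little label noise at each scale. Each scale then requires its own $\Omega(d)$ negative labels.

**Theorem 7.** *Let $d\ge100$, $n\ge2$ and $0<\eta\le\varepsilon<1$. Suppose that a learner with $n$ unlabeled points and budget $B$ attains error at most $\varepsilon$ with probability $2/3$ whenever $\mathrm{opt}\le\eta$. Let*
$$L=\begin{cases}\log(1/\eta)&\text{for a stream-based learner with }n\le e^d,\\[2pt] \min\{\log(1/\eta),\ \log(d/\log n)\}&\text{for a pool-based learner.}\end{cases}$$
*If $L\ge C\log(2\varepsilon/\eta)$, then*
$$B\ge c\,d\log\frac{L}{\log(2\varepsilon/\eta)}.$$

The proof is in Appendix B.5. Take $\varepsilon=C_0\eta$ with $\eta$ small, and let $n\ge Cd/\eta$. Theorems 4 and 7 show that the optimal budget is
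$$\Theta\big(d\log\log(1/\eta)\big)$$
for streams with $n\le e^d$, and for pools when $n$ is polynomial in $d$. We do not determine the optimal budget for unrestricted pools, or the exact power of $\log d$ in Theorem 3.

## References

- P. Awasthi, M.-F. Balcan, P. Long (2017). The power of localization for efficiently learning linear separators with noise. *J. ACM*.
- A. Benczúr, D. Karger (1996). Approximating s-t minimum cuts in $\tilde O(n^2)$ time. *STOC*.
- S. Bobkov, G. Chistyakov (2015). Entropy power inequality for the Rényi entropy. *IEEE Trans. Inf. Theory*.
- J. Brakensiek, V. Guruswami (2025). Redundancy is all you need. *STOC*.
- Y. Cheng, Z. Jiang, K. Munagala, K. Wang (2020). Group fairness in committee selection. *ACM TEAC*.
- L. Devroye, G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis (2023). Self-directed linear classification. *COLT*.
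- J. Dunagan, S. Vempala (2004). A simple polynomial-time rescaling algorithm for solving linear programs. *STOC*.
- S. Hanneke, L. Yang (2015). Minimax analysis of active learning. *JMLR*.
- Z. Jiang, K. Munagala, K. Wang (2020). Approximately stable committee selection. *STOC*.
- A. Kalai, A. Klivans, Y. Mansour, R. Servedio (2008). Agnostically learning halfspaces. *SIAM J. Comput.*
- Z. Karnin, T. Koren, O. Somekh (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- M. Kearns, R. Schapire, L. Sellie (1994). Toward efficient agnostic learning. *Machine Learning*.
- S. Kulkarni, S. Mitter, J. Tsitsiklis (1993). Active learning using arbitrary binary valued queries. *Machine Learning*.
- G. Last, M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Z. Li, W. C. Cheung (2024). Best arm identification with resource constraints. *AISTATS*.
- E. Price, Y. Zhou (2023). A competitive algorithm for agnostic active learning. *NeurIPS*.
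- S. Sabato (2018). Submodular learning and covering with response-dependent costs. *Theoret. Comput. Sci.*
- S. Sabato, A. Sarwate, N. Srebro (2013). Auditing: Active learning with outcome-dependent query costs. *NeurIPS*. Numbering follows arXiv:1306.2347.
- S. Yan, C. Zhang (2017). Revisiting Perceptron: Efficient and label-optimal learning of halfspaces. *NeurIPS*.

## A Auxiliary Results

**Lemma 8 (Chernoff).** *Let $Z$ be Poisson or binomial with mean $\lambda$. For $\beta\in(0,1]$ and $u>0$, each of the events*
$$Z\ge(1+\beta)\lambda+u/\beta\qquad\text{and}\qquad Z\le(1-\beta)\lambda-u/\beta$$
*has probability at most $e^{-u}$. In particular, $\Pr(Z\ge k)\le e^{-k/8}$ if $\lambda\le k/2$, and $\Pr(Z\le k)\le e^{-k/8}$ if $\lambda\ge2k$.*

This follows from $\mathbb Ee^{\pm\beta Z}\le e^{\lambda(\pm\beta+\beta^2)}$. The last two bounds use $\beta=1/2$ and $\beta=1/4$.

**Lemma 9 (Devroye and Lugosi, 2001, Chapters 2–4).** *Consider a class of sets of VC dimension $O(d)$ and $m$ independent samples. With probability $1-e^{-u}$, every empirical frequency is within $C\sqrt{d/m}+\sqrt{u/(2m)}$ of its mean.*

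**Lemma 10 (Mecke formula; Last and Penrose, 2017, Theorem 4.4).** *Let $\Pi$ be a Poisson process with finite intensity measure $\lambda$, and let $f\ge0$ be measurable. Summing over ordered tuples of distinct arrivals,*
$$\mathbb E\sum_{z_1,\dots,z_k}f(z_1,\dots,z_k,\Pi)=\int\mathbb Ef\Big(z_1,\dots,z_k,\Pi+\sum_i\delta_{z_i}\Big)\,d\lambda^k .$$

**Lemma 11 (Bobkov and Chistyakov, 2015; Rényi order $\infty$).** *Let $\mathsf M(V)$ denote the essential supremum of the density of $V$. Independent random vectors in $\mathbb R^d$ with bounded densities satisfy*
$$\mathsf M\Big(\sum_iV_i\Big)^{-2/d}\ge\frac1e\sum_i\mathsf M(V_i)^{-2/d}.$$

**Lemma 12.** *Let the unit vectors $u,v$ form an acute angle whose tangent is at most $\tau$. For $X\sim N(0,I_d)$ and $b\ge0$,*
$$\Pr\big(|\langle u,X\rangle|>b,\ \mathrm{sign}\langle u,X\rangle\ne\mathrm{sign}\langle v,X\rangle\big)\le\tau e^{-b^2/(2\tau^2)}.$$

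*Proof.* Given $\langle u,X\rangle=m$, the signs differ with probability at most $\frac12e^{-m^2/(2\tau^2)}$. Integrate over $|m|>b$, bounding the density of $m$ by $(2\pi)^{-1/2}$. ∎

## B Proofs

### B.1 Proof of Lemma 1

Let $\mathcal G_i$ consist of $\mathbb R^d$ and the tails $\{x:x_i>z_i\}$ for $z\in S$. Let $\mathcal G=\prod_i\mathcal G_i$. Every tail is contained in a member of $\mathcal G_i$ that covers the same points of $S$. It therefore suffices to find $K\in\mathcal G$ that works for all $h\in\mathcal G$.

Let $o\in\mathcal G$ use the smallest tail in each coordinate. Then $|o|_S=0$ and $s(o,K)=0$ for every $K\in\mathcal G$. Every other $h\in\mathcal G$ has $|h|_S>0$.

**Step 1: a random rule.** We show that some random $\mathbf K\in\mathcal G$ satisfies
$$\mathbb E|\mathbf K|_S\le\tfrac18,\qquad \mathbb E\,s(h,\mathbf K)\le8d\,|h|_S\quad\text{for all }h\in\mathcal G\setminus\{o\}. \tag{3}$$
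The laws that satisfy the first condition form a nonempty polytope. By the minimax theorem, it suffices to find, for each distribution $\lambda$ on $\mathcal G\setminus\{o\}$, a law in this polytope with
$$\sum_h\lambda(h)\,\frac{\mathbb E\,s(h,\mathbf K)}{|h|_S}\le8d .$$

Put $m(h)=\lambda(h)/(8|h|_S)$, and select each $h$ independently with probability $1-e^{-m(h)}$. Let $\mathbf K$ be the coordinatewise union of $o$ and the selected rules. Then $\mathbb E|\mathbf K|_S\le\sum_hm(h)|h|_S=1/8$.

Fix $i$. The event $h_i\supsetneq\mathbf K_i$ requires that no $g$ with $g_i\supseteq h_i$ is selected. Order the rules by decreasing $i$-th tail, and let $0=u_0\le u_1\le\cdots$ be the partial sums of $m$ in this order. Then
$$\sum_hm(h)\Pr(h_i\supsetneq\mathbf K_i)\le\sum_{k\ge1}(u_k-u_{k-1})e^{-u_k}\le\int_0^\infty e^{-u}\,du=1 .$$
Summing over $i$ and multiplying by 8 gives the required bound. This proves (3).

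**Step 2: coordinatewise medians.** Take $\mathbf K$ as in (3). Let $K_i$ be the largest member of $\mathcal G_i$ with $\Pr(\mathbf K_i\supseteq K_i)\ge1/2$.

Each point of $K$ lies in $\mathbf K$ with probability at least $1/2$, so $|K|_S\le1/4$. If $h_i\in\mathcal G_i$ and $h_i\supsetneq K_i$, then $\Pr(h_i\supsetneq\mathbf K_i)>1/2$. Hence $s(h,K)\le2\,\mathbb E\,s(h,\mathbf K)\le16d|h|_S$. ∎

### B.2 Proof of Theorem 3

The budget is given by Claim 2. Put $\gamma=(1+\beta)\max\{\mathrm{opt},\eta_-\}$, and fix a rule $h^*$ with $\mathrm{err}(h^*)\le\gamma$. Then $\mu(h^*)\le\gamma\le2\eta_+$. We choose the constant in $\Lambda$ so large that
$$e^\Lambda\ge12d^2Q^2R\qquad\text{and}\qquad(2d+10Q)e^{-\Lambda}\le\delta .$$

**Step 1: Stage 0.** We show that, except with probability $2de^{-\Lambda}$,
$$h_i^*\subseteq U_i\quad\text{and}\quad\mu(U_i)\le8\eta_+\qquad\text{for all }i. \tag{4}$$

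The number of sampled negatives in $h_i^*$ has mean at most $4\Lambda$. By Lemma 8, it is below $8\Lambda$ except with probability $e^{-\Lambda}$. In that case the $8\Lambda$-th negative, if it exists, lies outside $h_i^*$. Thus $h_i^*\subseteq U_i$.

The second assertion is trivial unless some tail of coordinate $i$ has negative mass above $8\eta_+$. Let $F$ be the intersection of all such tails, so that $\mu(F)\ge8\eta_+$. Except with probability $e^{-\Lambda}$, $F$ contains at least $8\Lambda$ sampled negatives. Since $U_i$ contains fewer, $U_i\not\supseteq F$, and so $\mu(U_i)\le8\eta_+$.

**Step 2: Stage 1.** Write $m_q=\mu(A_q)$. If $m_q=0$, phase $q$ is not full. Otherwise, imagine running the phase without its time limit. It would end at a time $\tilde T_q$, with a multiset $S_q$ of $R$ independent points from $\mu$ conditioned on $A_q$. Given the past, the following hold except with probability $4e^{-\Lambda}$:

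1. $R/2\le m_q\tilde T_q\le2R$, by Lemma 8.
2. Every rule $K$ with $|K|_{S_q}\le1/4$ has $\mu(K\cap A_q)\le m_q/2$, by Lemma 9.
3. $|h^*|_{S_q}\le2\gamma/m_q+\Lambda/R$, by Lemma 8 with $\beta=1$.

Assume (4), and assume these properties in every phase. A full phase then has $m_{q+1}\le m_q/2$, and also $m_q\ge R/(2T_q)\ge\eta_-/2$. Since $m_0\le8d\eta_+$, fewer than $Q$ phases are full. Stage 1 therefore does not abort, and its layers partition $A_0$. Every phase, including the last, satisfies
$$T_qm_q\le2R. \tag{5}$$

In a full phase, Lemma 1 and property 3 give $s_q(h^*)\le32d\gamma/m_q+1/2$. Since $s_q(h^*)$ is an integer in $[0,d]$,
$$s_q(h^*)\,m_q\le\min\{64d\gamma,\ dm_q\},\qquad\text{and}\qquad s_q(h^*)=0\ \text{ if }m_q>64d\gamma .$$
At most $1+\log_2d$ full phases have $64\gamma<m_q\le64d\gamma$. Over the full phases with $m_q\le64\gamma$, the values $dm_q$ sum to at most $128d\gamma$.

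Full phases have $1/T_q\le2m_q/R$, and the last phase has $d/T_q=d\eta_-/R\le d\gamma/R$. Consequently,
$$\sum_q\frac{s_q(h^*)}{T_q}\le\big(128(3+\log_2d)+1\big)\frac{d\gamma}R\le\frac{400\,d\log_2(2d)\,\gamma}{R}. \tag{6}$$

**Step 3: Stage 2.** Condition on the earlier stages, and imagine Stage 2 run to completion. Its labeled queries form a Poisson process with intensity $\sum_qT_q\mathcal D|_{L_q}$. By (5), the negative points have total intensity at most $2QR$. The stage therefore aborts with probability at most $e^{-QR/2}\le e^{-\Lambda}$.

Let $E_q(h)=\Pr(X\in L_q,\ h(X)\ne Y)$. We claim that, except with probability $5Qe^{-\Lambda}$, all layers $q$ and all grid rules $h$ satisfy
$$Z_q(h^*)\le(1+\beta)T_qE_q(h^*)+\Lambda/\beta, \tag{7}$$
$$Z_q(h)\ge(1-\beta)T_qE_q(h)-(s_q(h)+1)\Lambda/\beta. \tag{8}$$
For each $q$, inequality (7) fails with probability at most $e^{-\Lambda}$ by Lemma 8.

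For (8), fix $q$ and a value $s$ of $s_q(h)$. On $L_q$, the rule $h$ equals a union of $s$ grid tails. These tails involve some $k\le s$ distinct Stage 2 negatives $z_1,\dots,z_k$. Given those negatives, the number of possible lists of tails is at most
$$\big(d(Q+1)+dk\big)^s\le(3d^2Q)^s .$$

For deterministic $z_1,\dots,z_k$ and a fixed list, (8) fails with probability at most $e^{-(s+1)\Lambda}$ by Lemma 8. Adding $z_1,\dots,z_k$ to the process can only increase the count $Z_q$, so the same bound holds after adding them. By Lemma 10, the expected number of violating choices is at most
$$\sum_{k\le s}(2QR)^k\,(3d^2Q)^s\,e^{-(s+1)\Lambda}\le2\cdot2^{-s}e^{-\Lambda}.$$
Summing over $s$ and $q$ proves the claim.

**Step 4: comparison with $h^*$.** Let $h_i^\circ$ be the smallest grid tail that contains $h_i^*$. By (4), $h^\circ$ is a grid rule.

If $h_i^*\subseteq K_i^{(q)}$, then $h_i^\circ\subseteq K_i^{(q)}$. Hence $s_q(h^\circ)\le s_q(h^*)$. If a Stage 2 negative $z$ lies outside $h_i^*$, then $h_i^\circ\subseteq\{x:x_i>z_i\}$. Thus $h^\circ\supseteq h^*$ covers no additional Stage 2 negative, and $Z_q(h^\circ)\le Z_q(h^*)$. It follows that
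$$\Phi(\hat h)\le\Phi(h^\circ)\le\Phi(h^*).$$

Next, every layer satisfies
$$(1-\beta)E_q(\hat h)-(1+\beta)E_q(h^*)\le\frac{Z_q(\hat h)-Z_q(h^*)+3\Lambda\big(s_q(\hat h)+s_q(h^*)\big)/\beta}{T_q}. \tag{9}$$
If $s_q(\hat h)+s_q(h^*)\ge1$, this follows from (7) and (8). Otherwise both rules predict $-1$ throughout $L_q$, so the right side is zero and the left side is nonpositive.

Both rules also predict $-1$ outside $A_0$. Summing (9) and applying (6) gives
$$(1-\beta)\,\mathrm{err}(\hat h)-(1+\beta)\,\mathrm{err}(h^*)\le\Phi(\hat h)-\Phi(h^*)+\frac{6\Lambda}\beta\sum_q\frac{s_q(h^*)}{T_q}\le\beta\gamma .$$
Therefore
$$\mathrm{err}(\hat h)\le\frac{(1+2\beta)(1+\beta)}{1-\beta}\max\{\mathrm{opt},\eta_-\}\le(1+6\beta)\max\{\mathrm{opt},\eta_-\}.$$
The total failure probability is at most $(2d+10Q)e^{-\Lambda}\le\delta$. ∎

### B.3 Proofs of Theorem 4 and Corollary 5

Let $w$ be an optimal unit vector. Call a labeled point *noisy* if $Y\ne\mathrm{sign}\langle w,X\rangle$. Let $\phi$ be the angle between $u$ and $w$, and put $z=\sin^2\phi$. Every phase has $\ell>\log C_0$, so we may assume that $\ell$ exceeds any fixed constant. We first ignore the cap on the number of points drawn.

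**Step 1: one sweep.** Put $z_0=\theta^2e^{-\ell/10}$. We show that if $\phi$ is acute and $z\le\theta^2$, then the value $z'$ after one sweep satisfies
$$\mathbb Ez'\le\rho z+2(1-\rho)z_0. \tag{10}$$
The new angle is also acute. Indeed, $\theta\le1/2$ gives $\phi\le\pi/6$, and an update rotates $u$ by $\arctan s\le\pi/4$.

Imagine drawing all $M$ points of the sweep in advance. The direction $\xi$ of a Gaussian point is uniform on the unit sphere of $u^\perp$ and is independent of the slope. The slope has density $c_d(1+s^2)^{-d/2}$ with $c_d\ge c\sqrt d$.

Since $1/(2d)\le r^2\le\ell/(20d)$ and $2\theta r\le r$, each interval has probability at least
$$\frac{2\theta r}M\,c\sqrt d\,e^{-\ell/40}\ge c\,\theta e^{-0.225\ell}. \tag{11}$$
The intervals are disjoint, and the total noise rate is at most $\eta=\theta e^{-\ell}$. The expected number of noisy points among the $M$ is therefore at most $\kappa:=e^{-0.75\ell}$.

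Write $w=u\cos\phi-v\sin\phi$ with a unit vector $v\perp u$, and put $t=\langle v,\xi\rangle$. An update gives
$$\cos\phi'=\frac{\cos\phi+st\sin\phi}{\sqrt{1+s^2}}. \tag{12}$$
A point that is not noisy is negative exactly when $s<t\tan\phi$. An update on such a point has $\cos\phi'\ge\sqrt{1+s^2}\cos\phi$, that is,
$$z'\le z-s^2\cos^2\phi. \tag{13}$$

For an arbitrary update, (12) gives $z'-z\le s^2+2s|t|\sin\phi\le\theta^2(8r^2+t^2)$. Also, $\mathbb Et^4=3/(d^2-1)\le4/d^2$. By the Cauchy–Schwarz inequality, the expected increase caused by noisy points is at most
$$\theta^2\Big(8r^2\kappa+\frac{2\sqrt{\kappa M}}d\Big)\le C\theta^2r^2e^{-0.275\ell}\le(1-\rho)z_0, \tag{14}$$
where we used $r^2\le4(1-\rho)$. When $z\le z_0$, (13) and (14) already imply (10).

Now suppose $z>z_0$. Projecting $\xi$ onto a plane in $u^\perp$ that contains $v$, write $t=\varrho\cos a$. The angle $a$ is uniform and independent of $\varrho$, and $\Pr(\varrho^2\ge1-y)=y^{(d-3)/2}$. If $\varrho^2\ge1-\rho^8$ and $|a|\le\arctan\rho^2$, then $t\ge r$. Hence
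$$\Pr(t\ge r)\ge\rho^{4(d-3)}\cdot\rho^2/4\ge e^{-\ell/20}/4 .$$

We have $r-\sqrt{1-\rho^2}\ge r\rho^2/4$ and $\theta e^{-\ell/20}\le\tan\phi\le2\theta$. The number of intervals contained in $[\sqrt{1-\rho^2}\tan\phi,\ r\tan\phi)$ is therefore at least
$$M\rho^2e^{-\ell/20}/8-2\ge e^{\ell/10}.$$
Except with probability $f\le\kappa+\exp(-e^{\ell/20}/4)\le e^{-\ell/2}$, no point is noisy and one of these intervals supplies a negative. On that event the first negative has slope at least $\sqrt{1-\rho^2}\tan\phi$, so (13) gives $z'\le\rho^2z$. Thus
$$\mathbb Ez'\le z-(1-f)(1-\rho^2)z+(1-\rho)z_0 .$$
Since $\rho\ge e^{-\ell/80}$, we have $(1-f)(1+\rho)\ge1$. This proves (10).

**Step 2: one phase.** Suppose that a phase starts at an acute angle with $z_{\rm start}\le\theta^2$. Say that it *escapes* if $z>\theta^2$ after some sweep. We have $8d(1-\rho)\le\ell/10$ and $\rho^{8d}=e^{-\ell/10}$. Applying (10) up to the time of escape gives
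$$\Pr(\text{escape})\le z_{\rm start}/\theta^2+\ell e^{-\ell/10},\qquad\mathbb E[z_{\rm end};\ \text{no escape}]\le3z_0 .$$
By Markov's inequality, the phase ends at an acute angle with $z_{\rm end}\le\theta^2e^{-\ell/20}$, except with probability $z_{\rm start}/\theta^2+4e^{-\ell/20}$. The next value of $\theta$ is $\theta'=\theta e^{-0.01\ell}$, so on this event $z_{\rm end}/\theta'^2\le e^{-0.03\ell}$.

**Step 3: all phases.** The initialization is the averaging estimator analyzed by Kalai et al. (2008). We have $\|\mathbb E[YX]-\sqrt{2/\pi}\,w\|\le2\sqrt\eta$, and an average of $Cd$ samples has mean squared deviation at most $1/C$. With probability $0.99$, the first phase therefore starts at an acute angle with $z_{\rm start}/\theta^2\le0.01$.

The remaining failure probabilities in Step 2 sum to at most $5\sum_\ell e^{-0.03\ell}$. The values of $\ell$ form a geometric sequence bounded below by $\log C_0$, so this sum is at most $0.01$ for large $C_0$.

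Hence, with probability $0.97$, the final angle is acute and $\sin\phi\le\varepsilon$. The error is then at most $\eta+\phi/\pi\le\eta+\varepsilon/2\le\varepsilon$.

By (11), a sweep draws at most $CMe^{0.225\ell}/\theta\le Ce^{-\ell/2}/\eta$ points in expectation. The expected total is $O(d/\eta)$, so a suitable cap is reached with probability at most $0.01$. Each point takes $O(d)$ operations. This proves Theorem 4. ∎

**Proof of Corollary 5.** Run Algorithm 2 with $\varepsilon=C_0\eta$. Let $\mathcal V$ be the set of unit vectors whose angle to the output $u$ is acute and has sine at most $\varepsilon$. With probability $0.9$, $w\in\mathcal V$.

Take $b=C\eta\sqrt{\log(2/\alpha)}$. By Lemma 12, each member of $\mathcal V$ disagrees with $u$ on mass at most $\alpha\eta/4$ outside the band $\{|\langle u,x\rangle|\le b\}$. The band has mass at most $b$.

Query $O(db^2/(\alpha\eta)^2)$ fresh points from the band, and minimize the empirical error over $\mathcal V$. By Lemma 9, with probability $0.9$ the excess error over $w$, conditioned on the band, is at most $\alpha\eta/(2b)$. The total excess error is then at most $\alpha\eta$. ∎

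### B.4 Proof of Theorem 6

Let $J$ be the floor in the statement, and assume $J\ge1$. For $i\in[d]$ and $0\le j\le J$, place mass $p_j=8^j\eta_-$ at $z_{i,j}=(J+1-j)e_i$. These masses sum to at most $4/7$. Put the remaining mass at the origin.

For $i\in[d]$ and $j\in[J]$, instance $(i,j)$ labels only $z_{i,j}$ positive. A rule either misses $z_{i,j}$ or covers every $z_{i,k}$ with $k<j$. Hence
$$\mathrm{opt}=\sum_{k<j}p_k\in[\eta_-,\,p_j/7]\subseteq[\eta_-,\eta_+].$$
A successful output must predict $+1$ at $z_{i,j}$, and $-1$ at every other atom of mass at least $p_j$. No classifier is therefore successful on two instances.

Fix the unlabeled points and the learner's seed, and answer every query with $-1$. This run makes at most $B$ queries. It coincides with the true run on every instance whose positive atom it does not query. The learner thus succeeds on at most $B+1$ of the $dJ$ instances. Averaging gives $B+1\ge2dJ/3$. ∎

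### B.5 Proof of Theorem 7

Let $\ell_j=20^{-(j-1)}L/2$. Let $J\ge1$ be the largest index with $\ell_J\ge(C/2)\log(2\varepsilon/\eta)$, where $C$ is the constant in the theorem. Then
$$J\ge c\log\frac L{\log(2\varepsilon/\eta)}.$$
For $j\le J$, we may assume that $\ell_j$ exceeds any fixed constant and that $\varepsilon\le\eta e^{\ell_j/2}$. We will show that $B\ge cdJ$.

**Step 1: the instances.** Set
$$\theta_j=\eta e^{\ell_j},\qquad\omega_j=\eta e^{1.1\ell_{j+1}},\qquad\nu_j=e^{-1.5\ell_j}.$$
Draw independent vectors $G_j\sim N(0,\theta_j^2I_d/d)$ for $j\in[J]$. Put $W_0=e_1$ and $W_j=W_{j-1}+G_j$.

The *level* of $x$ is the least $j\in\{0,\dots,J\}$ with $|\langle W_j,x\rangle|>\omega_j$. It is $J+1$ if there is no such $j$. A point of level $j$ receives the label $\mathrm{sign}\langle W_{\min\{j,J\}},x\rangle$. For $j\in[J]$, a positive label is then flipped independently with probability $\nu_j$.

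Call the draw *regular* if $\|G_j\|\le\ell_j\theta_j$ for all $j$. By Markov's inequality, this has probability at least $0.99$. Since $\theta_1\le e^{-\ell_1}$, a regular draw has $\|W_j\|\in[1/2,2]$ for all $j$. The angle between $W_{j-1}$ and $W_J$ is then acute, with tangent at most $5\ell_j\theta_j$.

For a regular draw, the flips at level $j$ have mass at most $2\omega_{j-1}\nu_j=2\eta e^{-0.4\ell_j}$. By Lemma 12, the points of level $j-1$ on which $W_{j-1}$ and $W_J$ disagree have mass at most
$$5\ell_j\theta_j\exp\big(-e^{0.2\ell_j}/(200\ell_j^2)\big)\le\eta e^{-\ell_j}.$$
Summing over $j$ gives $\mathrm{err}(W_J)\le\eta$, so a regular draw is an admissible instance.

Let $\mathcal S$ be the event that the draw is regular and the learner succeeds. Then $\Pr(\mathcal S)\ge0.66$. From the learner's output, choose a unit vector $\hat u$ whose halfspace disagrees with that output on mass at most $2\varepsilon$, if one exists. On $\mathcal S$ one does exist, and its angle to $W_J$ is at most $4\pi\varepsilon$. Thus, on $\mathcal S$,
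$$\mathrm{dist}(W_J,\mathbb R\hat u)\le26\varepsilon. \tag{15}$$

Put $k=\lfloor d/100\rfloor$. We prove that, for each $j\in[J]$,
$$\Pr\big(\text{at least $k/2$ queries of level $j$ are negative}\big)\ge0.6. \tag{16}$$
The levels are disjoint, so taking expectations gives $B\ge0.3kJ$, as required.

Fix $j$ and drop it from $\ell_j,\theta_j,\omega_j,\nu_j$. Note that $\omega=\eta e^{0.055\ell}$. Put $\sigma=\theta e^{-\ell/50}=\eta e^{0.98\ell}$. Call a distribution on $\mathbb R^d$ *diffuse* if its density is at most $(\sqrt d/\sigma)^d$.

**Step 2: projections of a diffuse distribution.** Let $\pi$ be diffuse and $X\sim N(0,I_d)$. We show that, except with probability $e^{-\ell d/80}$,
$$\pi\{v:|\langle v,X\rangle|\le\omega\}\le0.001\big(\pi\{v:\langle v,X\rangle\le0\}+\nu\big). \tag{17}$$

Put $\omega'=\eta e^{0.1\ell}$, and define
$$f(y)=\Big(2-\frac{|y|}\omega\Big)_+-\frac{4\omega}{\omega'}\Big(1-\frac{|y+\omega'|}{\omega'}\Big)_+,\qquad F(x)=\int f(\langle v,x\rangle)\,d\pi(v).$$
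The left side of (17) is at most $(4\omega/\omega')\,\pi\{v:\langle v,X\rangle\le0\}+F(X)$. Since $4\omega/\omega'\le0.001$, it remains to bound $F(X)$.

The Fourier transform $\hat f$ is integrable. Because $\int f=0$, we have
$$|\hat f(a)|\le|a|\int|yf(y)|\,dy\le16\omega\omega'|a| .$$
Let $m=2\lfloor d/8\rfloor\in[d/8,d/4]$, and let $V_1,\dots,V_m$ be independent with law $\pi$. Fourier inversion gives
$$\mathbb EF(X)^m=(2\pi)^{-m}\int_{\mathbb R^m}\prod_i\hat f(a_i)\;\mathbb E\exp\Big(-\tfrac12\Big\|\sum_ia_iV_i\Big\|^2\Big)\,da .$$

By Lemma 11, the density of $\sum_ia_iV_i$ is at most $(\sqrt{ed}/(\sigma\|a\|))^d$. The inner expectation is therefore at most $\min\{1,(b/\|a\|)^d\}$, where $b=\sqrt{2\pi ed}/\sigma$. Also, $\prod_i|a_i|\le(\|a\|/\sqrt m)^m$.

Let $v_m\le(2\pi e/m)^{m/2}$ be the volume of the unit ball of $\mathbb R^m$. In polar coordinates,
$$\int\|a\|^m\min\{1,(b/\|a\|)^d\}\,da=mv_mb^{2m}\Big(\frac1{2m}+\frac1{d-2m}\Big)\le v_mb^{2m}.$$
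Combining these bounds,
$$\mathbb EF(X)^m\le\big(C\omega\omega'b^2/m\big)^m\le\big(C\omega\omega'/\sigma^2\big)^m=\big(Ce^{-1.805\ell}\big)^m .$$
Since $m$ is even, Markov's inequality gives $|F(X)|\le Ce^{-1.705\ell}\le0.001\nu$, except with probability $e^{-0.1\ell m}\le e^{-\ell d/80}$. This proves (17).

**Step 3: the posterior stays diffuse.** Condition on the learner's seed and on all $G_i$ with $i\ne j$. The remaining unknown is $V=W_j$, whose prior density is at most $(\sqrt d/\theta)^d$.

Call a point *active* if its level is at least $j$. Neither this property nor the label of an inactive point depends on $V$. For each active query $x$, record a *symbol*. It consists of the label and of whether $x$ is *near*, meaning $|\langle V,x\rangle|\le\omega$. A symbol is *plain* if it is positive and not near. A symbol that is neither plain nor near comes from a negative query of level exactly $j$.

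Define the likelihood of a symbol at any $x$ by applying the labeling rule from level $j$ onward. After $t$ active queries, the posterior $\pi_t$ of $V$ is the prior times the $t$ likelihoods, divided by a normalizer $N_t$. It depends on the observations only through those $t$ points and their symbols. Likelihoods are at most one, so $N_t$ is nonincreasing. At the $t$-th active query $x_t$,
$$\Pr(\text{not plain}\mid\text{past})\ge\max\big\{\nu,\ \pi_{t-1}\{v:\langle v,x_t\rangle\le0\}\big\}. \tag{18}$$

Put $T=\lceil100k/\nu\rceil$. Stop the analysis at the $k$-th non-plain symbol, at the $T$-th active query, or when the learner halts, whichever comes first. Let $\tau$ be the number of active queries made by then. By (18), $\nu\,\mathbb E\tau\le k$. Hence $\Pr(\tau=T)\le0.01$.

Temporarily condition also on all points and on the labels of inactive points. The active queries are then determined by the preceding symbols, and each stopped string of symbols has probability $N_\tau$. These strings are prefix-free, so they remain distinct when padded with plain symbols to length $T$. There are thus at most
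$$(3eT/k)^k\le(Ce^{1.5\ell})^k$$
of them. Except with probability $0.01$, it follows that $N_\tau\ge e^{-2\ell k}\ge e^{-\ell d/50}$. On this event, $\pi_0,\dots,\pi_\tau$ are all diffuse.

**Step 4: few queries are near.** Call step $t$ *exceptional* if $\pi_{t-1}$ is diffuse but (17) fails for $\pi_{t-1}$ and $x_t$. We show that, except with probability $0.01$, fewer than $k/4$ steps $t\le\tau$ are exceptional.

In a stream, each arriving point is independent of the current posterior. By Step 2, the probability of any exceptional step is at most $ne^{-\ell d/80}\le0.01$.

For a pool, fix a sequence of at most $T$ distinct indices and a sequence of symbols. Form the corresponding posteriors, treating an undefined posterior as not diffuse. Along this fixed sequence, each point is independent of the posterior that precedes it. By Step 2, the sequence has at least $k/4$ exceptional steps with probability at most $2^Te^{-\ell dk/320}$.

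There are at most $T(4n)^T$ such sequences. A union bound gives probability at most
$$\exp\big(T\log(16n)-\ell dk/320\big).$$
Since $e^{2\ell}\le d/\log n$, we have $T\log(16n)\le Ckde^{-\ell/2}$. This probability is therefore at most $0.01$.

In both models, consider the steps that have a diffuse posterior and are not exceptional. This property is determined before the symbol is seen. At such a step, (17) and (18) bound the conditional probability of a near symbol by $0.002$ times that of a non-plain symbol. These steps therefore produce at most $0.002k$ near symbols in expectation up to time $\tau$. Except with probability $0.01$, they produce fewer than $k/4$.

**Step 5: conclusion.** By Steps 3 and 4, except with probability $0.04$, we have $\tau<T$, all posteriors up to $\tau$ are diffuse, and fewer than $k/2$ symbols are near. There are then two cases.

In the first case, $k$ non-plain symbols have occurred. At least $k/2$ of them come from negative queries of level $j$.

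In the second case, the learner has halted with a diffuse posterior. By regularity and (15), the event $\mathcal S$ requires $V$ to lie in a known ball of radius $\ell\theta$ and within $26\varepsilon$ of a known line. This set has volume at most $2\ell\theta(C\varepsilon/\sqrt d)^{d-1}$. Its posterior probability is at most
$$2\ell\sqrt d\;\frac\theta\sigma\Big(\frac{C\varepsilon}\sigma\Big)^{d-1}\le2\ell\sqrt d\,e^{\ell/50}\big(Ce^{-0.48\ell}\big)^{d-1}\le0.01 .$$

The first case therefore has probability at least $0.66-0.04-0.01\ge0.6$. This proves (16) and the theorem. ∎
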